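\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\bz}{\boldsymbol{\zeta}}

\title{Critical Penalty Exponents for Pathwise Fractional Control\\ with Diffusion Coefficients of Linear Growth in the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the penalty $|D^\alpha\gamma|^q$, $q\ge1$, can be weakened in the pathwise control problem of Cass, Crisan and Iannucci, when the diffusion coefficient is smooth, bounded in the state and of linear growth in the control $\gamma$. The drift and running cost are bounded and the terminal cost is Lipschitz. For a scalar state driven by Brownian motion in the It\^o sense, and $1/2<\alpha\le1$, the value is almost surely finite for all such data if and only if
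\[
q>\max\Big\{1+\frac1{2\alpha+1},\ \sqrt{4+\alpha^2}-\alpha\Big\}.
\]
In every higher state dimension the condition is $q>2$. For weakly geometric $1/p$-H\"older drivers, with $p\ge2$ and $\alpha>1-1/p$, every $q>p$ suffices and no $q<p$ does.
\end{abstract}

\section{Introduction}

In a pathwise control problem the noise is revealed before the control is chosen. If the control multiplies the noise, the optimiser can profit from every oscillation of the driver, and the value may be infinite unless the control is made expensive enough. This paper asks how expensive it has to be. On the interval $[0,1]$ we study the system
\begin{equation}\label{state}
dX_t=b(X_t,\gamma_t)\,dt+\lambda(X_t,\gamma_t)\,d\bz_t,\quad X_0=x\in\R^e,\qquad
\gamma_t=I^\alpha u(t)=\int_0^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}u_s\,ds .
\end{equation}
Here $\bz$ is a rough path over $\R^d$ and $u\in L^\infty([0,1],\R^\ell)$ is the pseudo-control. The cost and the value are
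\[
J(u)=\int_0^1\big(f(X_t,\gamma_t)+|u_t|^q\big)\,dt+g(X_1),\qquad v=\inf_u J(u).
\]
The problem is called degenerate if $v=-\infty$.

Degeneracy in the absence of a penalty was pointed out by Diehl, Friz and Gassiat \cite{DFG17}. Allan and Cohen \cite{AC20} removed it for drivers of finite $p$-variation, $2\le p<3$, by taking $\alpha=1$ and $q>2(p+1)$. Cass, Crisan and Iannucci \cite{CCI24} introduced the fractional system \eqref{state} and treated every non-integer $p\ge2$. Their hypotheses include $\alpha>\lfloor p\rfloor/p$ and $q>\lfloor p\rfloor p$, so that $q>4$ for Brownian motion. They ask in their Section~7 whether a weaker penalty would do.

These theorems assume that $\lambda$ is bounded. In that case, for $2\le p<3$, Allan \cite[Theorem 2.3 and Lemma 2.5]{All21} found the sharp growth of the rough integral in the $p/2$-variation of $\gamma$. The exponent is $(p-1)/2$, so the growth is sublinear. Boundedness, however, excludes the insider model that motivates \cite{CCI24}, where $\lambda$ is proportional to $\gamma$. That model is brought within the theory by truncating $\lambda$.

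We remove the truncation and find the exponent that the resulting problem needs. Our standing assumption is the following.
\begin{itemize}
\item[(A)] The drift $b$ lies in $C_b^\infty$, $f$ is bounded and continuous, and $g$ is Lipschitz. The coefficient $\lambda$ is smooth, with $|\partial_x^i\lambda(x,y)|\le C_i(1+|y|)$ and $|\partial_x^i\partial_y^j\lambda(x,y)|\le C_{ij}$ for all $i\ge0$ and $j\ge1$.
\end{itemize}
Under (A) there is a second source of degeneracy. A large control speeds up the stochastic flow, and small changes of the control then select favourable trajectories of that flow. The efficiency of this selection depends on the dimension of the state.

Several of our ideas come from the study of stochastic flows. The planar example adapts the ball-chasing argument of Cranston, Scheutzow and Steinsaltz \cite{CSS99,SS02}, with a family of controls in place of a set of starting points. The scalar example was suggested by sticky particle motion in compressible flows \cite{GH04}, the Brownian net \cite{SuS08} and the Brownian web distance \cite{VV23}, although no result from these works is used. The upper bounds combine Davie's induction \cite{Dav08}, adaptive partitions in the spirit of \cite{BS67,CLL13}, and the monotonicity of scalar flows.

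Section~\ref{sec:prelim} gives meaning to \eqref{state} and records the estimates we need for constant controls. Section~\ref{sec:upper} bounds the state in terms of $\|u\|_q$, and Section~\ref{sec:lower} constructs systems that attain the exponents in these bounds. Section~\ref{sec:value} draws the consequences for the value. Three auxiliary proofs are placed in the appendices. The conclusions are as follows.

\begin{theorem}[Overview of the results]\label{main}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] Let $1/2<\alpha\le1$ and $e=1$, and let the driver be Brownian motion in the It\^o sense. The value is almost surely finite for every choice of $d$, $\ell$ and data satisfying {\rm(A)} if and only if
\[
q>q_*(\alpha):=
\begin{cases}
\sqrt{4+\alpha^2}-\alpha,& 1/2<\alpha\le 1/\sqrt2,\\[1mm]
1+\dfrac1{2\alpha+1},& 1/\sqrt2\le\alpha\le1.
\end{cases}
\]
\item[(ii)] For each $e\ge2$ the same statement holds with $2$ in place of $q_*(\alpha)$.
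\item[(iii)] Let $p\ge2$ and $1-1/p<\alpha\le1$. If $q>p$, the value is finite for all data satisfying {\rm(A)} and every weakly geometric $1/p$-H\"older driver. If $q<p$, this fails already for $d=e=\ell=1$.
\end{enumerate}
\end{theorem}

The underlying upper bounds are Proposition~\ref{upper-general} and Theorem~\ref{upper-scalar}. The matching examples are Theorem~\ref{lower-scalar} and Propositions~\ref{lower-planar} and~\ref{lower-rough}. In the Sobolev setting of \cite{AC20} the scalar exponent is $q_*(1)=4/3$. The examples for (i) and (ii) have no It\^o--Stratonovich correction, so they are also examples for the geometric lift. All our examples have $\lambda$ linear in $\gamma$. Remark~\ref{truncation} states what they imply for bounded coefficients.

\subsection{An insider with state-dependent volatility}\label{sec:toy}

Consider a trader with scalar position $\gamma$ and wealth
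\begin{equation}\label{toy}
dX_t=\gamma_t\,\sigma(X_t)\cdot dB_t,\qquad
\sigma(x)=\tfrac1{\sqrt3}\big(\exp(2\pi\mathrm i\,2^{j/3}x)\big)_{j=0,1,2}\in\mathbb C^3=\R^6 .
\end{equation}
Since $|\sigma|=1$, every bounded adapted position makes $X$ a martingale with quadratic variation $\int\gamma^2dt$, just as if $\sigma$ were constant. For constant $\sigma$ the wealth is linear in $u$, and even an insider earns only $O(M)$ from a budget $\|u\|_q\le M$.

In \eqref{toy} the insider does better. Here is the heuristic, which is made rigorous in Section~\ref{sec:lower}. A position of size $M$ runs the flow for $N=M^2$ units of intrinsic time. Two positions with relative difference $\delta$ produce trajectories that separate by $1/\delta$ in time $\delta^{-2}$. By picking the better one in each of $n=N\delta^2$ blocks, the insider earns $N\delta$.

The perturbation can be paid for in two ways. If it is spread over the whole block, the budget requires $\delta n^\alpha\lesssim1$. If it lasts for one well-chosen unit of time in each block, the gain turns out to be of the same order, and the budget requires $\delta N^\alpha(n/N)^{1/q}\lesssim1$. The cheaper option gives wealth $M^\theta$, where
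\begin{equation}\label{theta}
\theta=2-\frac{2\alpha r}{2+r},\qquad r=\min\{q,1/\alpha\}.
\end{equation}
Note that $1<\theta<2$. The exponent $q_*(\alpha)$ solves $\theta=q$, and its two branches correspond to the two strategies.

\section{Rough differential equations and frozen controls}\label{sec:prelim}

We write $H=1/p$, always assume $\alpha+H>1$, and work in one of two settings.
\begin{itemize}
\item[(R)] The driver is a weakly geometric $H$-H\"older rough path, with $p\ge2$.
\item[(B)] The driver is a Brownian motion $B$ in the It\^o sense. This means that we use the Stratonovich lift, with any $p\in(2,3)$ such that $\alpha+H>1$, and add $\lambda_0=-\frac12\sum_{j}(\partial_x\lambda_j)\lambda_j$ to the drift.
\end{itemize}
For $u\in L^\infty$ the path $\gamma$ is bounded and $\alpha$-H\"older. Young integration therefore gives a joint lift of $(t,\gamma,\bz)$, and \eqref{state} has a unique global solution, continuous in the control and the driver \cite[Section 9.4 and Theorem 10.26]{FV10}. In setting (B) a single null set serves for all $u$. For deterministic $u$ the solution agrees almost surely with that of the It\^o equation; see \cite[Chapter 9]{FH20}.

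Throughout, $c$ and $C$ are positive deterministic constants that may depend on the data and on $\alpha,p,q$. A constant $C_\zeta$ may also depend on the H\"older norm of the driver.

For $I=[s,t]$ and $y\in\R^\ell$, let $\Phi^y_I:\R^e\to\R^e$ be the solution map over $I$ with the control frozen at $y$ and with $b$ removed. In setting (B) the term $\lambda_0$ is kept. If $e=1$, uniqueness shows that $\Phi_I^y$ is nondecreasing. The next lemma is derived from standard estimates in Appendix~\ref{app:flows}.

\begin{lemma}\label{frozen}
Fix $K>0$ and suppose that $w:=|I|^H(1+|y|+|y'|)\le K$. Then, with $C_\zeta$ depending also on $K$,
\begin{align}
|\Phi_I^y(x)-x|&\le C_\zeta w,\label{F1}\\
|\Phi_I^y(x)-\Phi_I^{y'}(x')|&\le(1+C_\zeta w)|x-x'|+C_\zeta|I|^H|y-y'|.\label{F2}
\end{align}
Moreover, let $u\in L^\infty$ be fixed and let $\gamma_I$ be the mean of $\gamma$ over $I$. Then, uniformly as $|I|\to0$,
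\begin{equation}\label{F3}
|X_t-\Phi_I^{\gamma_I}(X_s)|\le\|b\|_\infty|I|+o(|I|).
\end{equation}
\end{lemma}

\section{Growth of the state with the control}\label{sec:upper}

Whether the problem degenerates is decided by comparing $M^q$ with
\[
G(M)=\sup\{|X_1-x|:\ u\in L^\infty,\ \|u\|_q\le M\},\qquad M\ge2 .
\]
In this section we bound $G$ from above, first for any driver and then for scalar It\^o dynamics. We let $h$ be the power of two with $h\le M^{-p}<2h$, so that $Mh^H\le1$.

\subsection{Dyadic estimates and general drivers}

All intervals in this section are dyadic. If $I$ has left and right halves $I'$ and $I''$, put
\[
\Delta_I=\gamma_{I'}-\gamma_I=\gamma_I-\gamma_{I''},\qquad
\Omega(I)=\sum_{J\subseteq I}|J|^H|\Delta_J| .
\]

\begin{lemma}\label{dyadic}
Let $\|u\|_q\le M$ and let $r$ be as in \eqref{theta}. Then $\|\gamma\|_2\le CM$ and
\begin{equation}\label{haar}
\sum_{|I|=2^{-j}}|\Delta_I|^r\le CM^r2^{j(1-\alpha r)},\qquad
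\sum_{|I|=2^{-j}}\Omega(I)^r\le CM^r2^{j(1-\alpha r-Hr)} .
\end{equation}
Among the intervals of length at most $h$, at most $C/h$ satisfy $|I|^H|\gamma_I|>1$. For each $\delta>0$, at most $C\delta^{-r}h^{\alpha r-1}$ of them satisfy $\Omega(I)>\delta$.
\end{lemma}

\begin{proof}
Write $\gamma=k*u$ with $k(t)=t^{\alpha-1}1_{t>0}/\Gamma(\alpha)$, and note that $\|u\|_1\le\|u\|_r\le M$. Since $\|k(\cdot+s)-k\|_{L^1(\R)}\le Cs^\alpha$, Young's inequality gives $\|\gamma_{\cdot+s}-\gamma\|_{L^r(0,1-s)}\le CMs^\alpha$. The quantity $2\Delta_I$ is the mean of $\gamma_t-\gamma_{t+|I|/2}$ over $t\in I'$, so Jensen's inequality yields the first bound in \eqref{haar}. By the inequalities of Minkowski and H\"older,
\[
\Big(\sum_{|I|=2^{-j}}\Omega(I)^r\Big)^{1/r}
\le CM\sum_{i\ge j}2^{-iH}\,2^{(i-j)(1-1/r)}\,2^{i(1/r-\alpha)}
\le CM2^{j(1/r-\alpha-H)},
\]
because $\alpha+H>1$. Chebyshev's inequality, summed over $2^{-j}\le h$, now gives the last assertion.

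Finally choose $m>1/H\ge2$ with $m(1-\alpha)<1$. Then $k\in L^m(0,1)$, so $\|\gamma\|_2\le\|\gamma\|_m\le CM$. Hence at most $CM^m2^{j(1-Hm)}$ intervals of length $2^{-j}$ have $|I|^H|\gamma_I|>1$. The sum of these numbers over $2^{-j}\le h$ is at most $C/h$.
\end{proof}

The functional $\Omega$ measures the error made by freezing the control.

\begin{lemma}\label{freeze}
If $I=[s,t]$ satisfies $|I|^H|\gamma_I|\le3$ and $\Omega(I)\le1$, then
\[
\mathcal E(I):=|X_t-\Phi_I^{\gamma_I}(X_s)|\le C_\zeta\big(\Omega(I)+|I|\big).
\]
\end{lemma}

\begin{proof}
For $J\subseteq I$ put $w_J=|J|^H(1+|\gamma_J|+|\Delta_J|)$. We have $|\gamma_J-\gamma_I|\le\sum_{J\subsetneq L\subseteq I}|\Delta_L|$. Exchanging the order of summation shows that, along any strictly decreasing chain of subintervals of $I$,
\begin{equation}\label{chain}
\sum_Jw_J\le C\big(|I|^H(1+|\gamma_I|)+\Omega(I)\big)\le C .
\end{equation}
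In particular \eqref{F2} applies on both halves of each $J$. Since $\Phi_J^y=\Phi_{J''}^y\circ\Phi_{J'}^y$, it gives
\[
\mathcal E(J)\le(1+C_\zeta w_J)\big(\mathcal E(J')+\mathcal E(J'')\big)+C_\zeta|J|^H|\Delta_J| .
\]
Iterate this down to length $2^{-j}$. The products of the factors $1+C_\zeta w_J$ are bounded by \eqref{chain}, so
\[
\mathcal E(I)\le C_\zeta\Omega(I)+C_\zeta\sum_{J\subseteq I,\ |J|=2^{-j}}\mathcal E(J).
\]
Let $j\to\infty$ and use \eqref{F3}.
\end{proof}

\begin{proposition}\label{upper-general}
Under {\rm(A)}, in either setting {\rm(R)} or {\rm(B)}, we have $G(M)\le C_\zeta M^p$.
\end{proposition}

\begin{proof}
Consider the conditions $|I|\le h$, $|I|^H|\gamma_I|\le1$ and $\Omega(I)\le1$. By Lemma~\ref{dyadic}, at most $C/h$ intervals violate one of them. The maximal intervals satisfying all three are halves of violating intervals, so they partition $[0,1]$ into at most $C/h$ pieces. On each piece the increment of $X$ is at most $C_\zeta$, by Lemma~\ref{freeze} and \eqref{F1}.
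\end{proof}

\subsection{Scalar It\^o dynamics}

For a scalar state, an error of size $\rho$ can be dominated by an upward jump of size $\rho$, whatever the flow does afterwards. This lets us replace the whole ball of controls by a coarse finite family, to which martingale estimates apply.

\begin{theorem}\label{upper-scalar}
Assume {\rm(A)}, setting {\rm(B)} and $e=1$. Almost surely, $G(M)=O(M^{\theta+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
As $G$ is nondecreasing, we may let $M$ run through the large powers of two. Put $\delta=h^{\alpha r/(2+r)}$. Then
\[
h\le\delta^2,\qquad \delta^{-r}h^{\alpha r-1}=\delta^2/h,\qquad \delta/h=h^{-\theta/2}.
\]

\emph{Step 1: coding the control.} Let $\|u\|_q\le M$. Call $I$ \emph{marked} if either $|I|>h$ and $|\Delta_I|>\delta M$, or $|I|\le h$ and $\Omega(I)>\delta$. By Lemma~\ref{dyadic} and $\alpha r\le1$, the number of marked intervals is at most
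\[
n:=\lceil C\delta^2h^{-1}\log M\rceil .
\]
By \eqref{haar} we have $\Omega(I)\le CM|I|^{\alpha+H-1/r}$, with a positive exponent. So every marked interval has $|I|\ge M^{-C}$, and therefore $|\Delta_I|\le M^C$.

In the Haar expansion $\gamma=\gamma_{[0,1]}+\sum_I\Delta_I(1_{I'}-1_{I''})$, keep only the constant term and the marked terms. Round each coordinate of their coefficients towards zero to a multiple of $\delta M$, and call the result $\bar\gamma$. The \emph{code} of $u$ is the marked set together with the rounded coefficients. The possible codes form a deterministic set of size at most $\exp(Cn\log M)$. Bessel's inequality gives $\|\bar\gamma\|_2\le CM$. We claim that
\begin{equation}\label{code}
|I|^H|\gamma_I-\bar\gamma_I|\le C\delta\log M\le1\qquad\text{whenever }|I|\le h .
\end{equation}
Only the constant term and the strict ancestors $J$ of $I$ contribute to $\gamma_I-\bar\gamma_I$. There are $O(\log M)$ ancestors that are marked or longer than $h$. Each of these, like the constant term, contributes at most $C\delta M\le C\delta|I|^{-H}$. Every other ancestor contributes at most $\delta|J|^{-H}$, and these terms sum to at most $C\delta|I|^{-H}$. This proves \eqref{code}.

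\emph{Step 2: comparison.} Let $\mathcal P$ consist of the maximal intervals $I$ that are unmarked and satisfy $|I|\le h$ and $|I|^H|\bar\gamma_I|\le2$. This collection depends only on the code. By \eqref{code} and Lemma~\ref{dyadic}, at most $C/h+n\le C/h$ intervals violate one of the conditions. Hence $\mathcal P$ is a partition of $[0,1]$ with at most $C/h$ members.

Let $I=[s,t]\in\mathcal P$. No subinterval of $I$ is marked, so $\bar\gamma$ is constant on $I$. Lemma~\ref{freeze}, \eqref{F2} and \eqref{code} give
\[
|X_t-\Phi_I^{\bar\gamma_I}(X_s)|\le C_\zeta\,\delta\log M\le\rho:=\delta\log^2M,
\]
once $M$ exceeds a random threshold that does not depend on $u$. Define $Y^\pm$ at the partition points by
\[
Y_0^\pm=x,\qquad Y_t^\pm=\Phi_I^{\bar\gamma_I}(Y_s^\pm)\pm\rho\quad\text{for }I=[s,t]\in\mathcal P,
\]
and let $Y^\pm$ follow the frozen flow in between. The maps $\Phi_I^y$ are nondecreasing, so induction gives $Y_1^-\le X_1\le Y_1^+$.

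\emph{Step 3: a union bound.} For a fixed code, the processes $Y^\pm$ are adapted and
\[
Y_1^\pm=x\pm\rho\,\#\mathcal P+\int_0^1\lambda(Y_t^\pm,\bar\gamma_t)\,dB_t .
\]
The It\^o integral has quadratic variation at most $C(1+\|\bar\gamma\|_2^2)\le CM^2$. By the exponential martingale inequality, its modulus exceeds $M\sqrt n\log M$ with probability at most $2\exp(-cn\log^2M)$. Sum over the codes and apply the Borel--Cantelli lemma. Almost surely, for all large $M$,
\[
G(M)\le C\rho/h+M\sqrt n\log M\le C\delta h^{-1}\log^2M\le CM^{p\theta/2}\log^2M,
\]
where we used $M\le h^{-1/2}$. Finally let $p\downarrow2$ along a sequence.
\end{proof}

\section{Systems that attain the growth exponents}\label{sec:lower}

We now show that the exponents of the previous section cannot be lowered. In all three examples the control is scalar and $x=0$. The cost of our controls is estimated with the following standard inequality, proved in Appendix~\ref{app:aux}.

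\begin{lemma}\label{interpolation}
If $\psi$ is Lipschitz on $[0,1]$ and $\psi_0=0$, then $\psi=I^\alpha u$ for some $u\in L^\infty$ with $\|u\|_q\le C\|\psi\|_q^{1-\alpha}\|\dot\psi\|_q^\alpha$.
\end{lemma}

\subsection{The scalar example}

We return to \eqref{toy}. Since $\sigma\cdot\sigma'=0$, its It\^o and Stratonovich forms coincide. The separation of two trajectories is governed by the even function
\[
A(z):=|\sigma(x+z)-\sigma(x)|^2=\frac43\sum_{j=0}^2\sin^2(\pi2^{j/3}z).
\]
No bounded map into $\R^d$ can keep all distant points apart. The cubic frequencies are chosen so that this holds on average, in the following sense. The proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{diophantine}
We have $0<A(z)\le Cz^2$ for $z\ne0$, and $A(z)\ge cz^2$ for $|z|\le1/2$. Moreover $\int_{1/2}^RA(z)^{-1}dz\le CR$ for all $R\ge1$.
\end{lemma}

We first study one block, in intrinsic time. Let $\tau\ge2$ be an integer and put $\delta=\tau^{-1/2}$. Let $W$ be a Brownian motion in $\R^6$ with filtration $(\F_s)$. For deterministic $\nu:[0,\tau]\to[1,2]$, let $X^\nu$ solve $dX^\nu=\nu\,\sigma(X^\nu)\cdot dW$ from a common starting point $x_0$, and write $X$ for the solution with $\nu\equiv1$. The difference $D=X^\nu-X$ is a martingale with
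\begin{equation}\label{bracket}
d\langle D\rangle_s=\big((\nu_s-1)^2+\nu_sA(D_s)\big)\,ds .
\end{equation}
Let $\Lambda_I$ denote the symmetric tent of height one on an interval $I$. The two strategies of Section~\ref{sec:toy} choose from the menus
\[
\mathcal M_{\rm long}=\{1,\ 1+\delta\Lambda_{[0,\tau]}\},\qquad
\mathcal M_{\rm short}=\{1\}\cup\{1+\delta\Lambda_{[i-1,i]}:\ 1\le i\le\tau\}.
\]

\begin{lemma}\label{block}
For either menu, the variable $\xi=\max_\nu X_\tau^\nu-x_0$ satisfies $\E\xi\ge c/\delta$ and $\E\xi^2\le C\tau\log\tau$, uniformly in $x_0$ and $\tau$.
\end{lemma}

\begin{proof}
Each $X_\tau^\nu-x_0$ is centred Gaussian with variance at most $4\tau$, and there are at most $\tau+1$ of them. This gives the second bound. It also shows that $\E\xi=\E\max_\nu(X_\tau^\nu-X_\tau)$.

\emph{The long menu.} Put $\mu=\E|D_\tau|=2\E\xi$. By Tanaka's formula, the local times of $D$ satisfy $\E L_\tau^z=\E|D_\tau-z|-|z|\le\mu$. On $[\tau/4,3\tau/4]$ the rate in \eqref{bracket} is at least $\delta^2/4+A(D_s)$. The occupation formula and Lemma~\ref{diophantine} give
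\[
\E\int_{\tau/4}^{3\tau/4}1_{\{|D_s|\le1/\delta\}}\,ds\le\mu\int_{-1/\delta}^{1/\delta}\frac{dz}{\delta^2/4+A(z)}\le\frac{C\mu}\delta .
\]
Also $\mathbb P(|D_s|>1/\delta)\le\mu\delta$ for every $s\le\tau$. Adding the two contributions, we get $\tau/2\le C\mu/\delta$, that is, $\mu\ge c/\delta$.

\emph{The short menu.} Let $D^i$ be the difference for the tent on $[i-1,i]$, and put $Z^i=(D^i)^+$. We have $D^i_{i-1}=0$, and on $[i-1,i]$ the rate in \eqref{bracket} lies between $\delta^2\Lambda_{[i-1,i]}^2$ and $\delta^2+C(D^i)^2$. Conditionally on $\F_{i-1}$, the second moment of $D_i^i$ is therefore at least $c\delta^2$. By Gronwall's lemma its fourth moment is at most $C\delta^4$. Since its mean is zero, H\"older's inequality gives
\begin{equation}\label{kick}
c\delta\le\E[Z_i^i\mid\F_{i-1}]\le C\delta .
\end{equation}
Once their tents have ended, the trajectories solve the same scalar equation and keep their order. So $Z^i$ is a nonnegative martingale on $[i,\tau]$, with $d\langle Z^i\rangle=A(Z^i)\,ds$. For the same reason $Z^i\wedge Z^j$ is a martingale on $[j,\tau]$ when $i<j$. Conditioning on $\F_{j-1}$ and using \eqref{kick}, we obtain
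\begin{equation}\label{pair}
\E[Z_\tau^i\wedge Z_\tau^j]=\E[Z_j^i\wedge Z_j^j]\le C\phi_i(j-1),\qquad\text{where }\phi_i(s):=\E[Z_s^i\wedge\delta].
\end{equation}
By Tanaka's formula, the local time of $Z^i$ at $z>0$ over $[i,\tau]$ has mean
\[
2\E\big[(z-Z_\tau^i)^+-(z-Z_i^i)^+\big]\le2\E[z\wedge Z_i^i]\le C(z\wedge\delta).
\]
Furthermore $\mathbb P(Z_s^i>1/\delta)\le C\delta^2$ for $s\ge i$. The occupation formula and Lemma~\ref{diophantine} yield
\[
\int_i^\tau\phi_i(s)\,ds\le C\int_0^{1/\delta}\frac{(z\wedge\delta)^2}{A(z)}\,dz+C\tau\delta^3\le C\delta .
\]
The function $\phi_i$ is nonincreasing on $[i,\tau]$ and at most $\delta$, so $\sum_{j>i}\phi_i(j-1)\le C\delta$. With \eqref{kick} and \eqref{pair} this gives
\[
\sum_i\E Z_\tau^i\ge c\tau\delta,\qquad\sum_{i,j}\E[Z_\tau^i\wedge Z_\tau^j]\le C\tau\delta .
\]
Put $S_z=\#\{i:Z_\tau^i>z\}$. The two sums equal $\E\int_0^\infty S_z\,dz$ and $\E\int_0^\infty S_z^2\,dz$. By the Cauchy--Schwarz inequality,
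\[
\E\xi=\E\int_0^\infty1_{\{S_z>0\}}\,dz\ge\frac{(c\tau\delta)^2}{C\tau\delta}\ge\frac c\delta .\qedhere
\]
\end{proof}

Repeating the choice in successive blocks gives the lower bound.

\begin{theorem}\label{lower-scalar}
Let $1/2<\alpha\le1$ and $q\ge1$. For the system \eqref{toy} there is $c>0$ such that, almost surely, $\sup_{\|u\|_q\le M}X_1\ge cM^\theta$ for all large $M$.
\end{theorem}

\begin{proof}
It suffices to treat large powers of two, and to use pseudo-controls of norm at most $CM$. Put
\[
N=M^2,\qquad\tau=\lceil N^{2\alpha r/(2+r)}\rceil,\qquad\delta=\tau^{-1/2},\qquad n=\lfloor N/(2\tau)\rfloor .
\]
Then $n$ grows like a positive power of $M$, and $n/\delta\asymp N\delta\asymp M^\theta$. We use the controls
\[
\gamma_t=2Mt\quad(t\le1/2),\qquad\gamma_{1/2+s/N}=M\nu_s\quad(0\le s\le N/2).
\]
On each of the first $n$ blocks of length $\tau$, the function $\nu$ is a translate of a member of the menu, and afterwards $\nu=1$. We take the long menu if $q\ge1/\alpha$ and the short menu otherwise.

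Thus $\gamma$ is a ramp plus at most $n$ disjoint tents of height $M\delta$ and some width $w$. By Lemma~\ref{interpolation},
\[
\|u\|_q\le CM+CM\delta\,w^{-\alpha}(nw)^{1/q}.
\]
For the long menu $w=\tau/N$, and the last term is at most $CM\delta^{1+2\alpha}N^\alpha$. For the short menu $w=1/N$, and it is at most $CM\delta^{1+2/q}N^\alpha$. In both cases this equals $CM\delta^{1+2/r}N^\alpha\le CM$.

There are finitely many such controls, so almost surely all their rough solutions agree with the It\^o solutions. In the time variable $s$ they solve $dX=\nu\,\sigma(X)\cdot dW$, where $W_s=M(B_{1/2+s/N}-B_{1/2})$. In each block in turn, select the member of the menu that maximises the state at the end of that block. The state at the start of a block depends only on the past. So Lemma~\ref{block} applies conditionally to the successive gains $\xi_1,\dots,\xi_n$. Chebyshev's inequality for the martingale obtained by subtracting their conditional means gives
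\[
\mathbb P\big(\xi_1+\dots+\xi_n\le cn/\delta\big)\le C(\log\tau)/n .
\]
The increments before the first block and after the last have second moments at most $M^2$. They exceed $M^{(1+\theta)/2}$ in modulus with probability at most $CM^{1-\theta}$. All these probabilities are summable over powers of two, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{The planar example}

In the plane, trajectories of the same flow can overtake one another. The insider then reaches the order $M^2$ by choosing a single number. Let $B^{(1)},B^{(2)}$ be independent Brownian motions in $\R^4=\mathbb C^2$ and consider
\begin{equation}\label{planar}
dX_t^i=\gamma_t\,\varsigma(X_t)\cdot dB_t^{(i)}\quad(i=1,2),\qquad
\varsigma(x)=\tfrac1{\sqrt2}\big(\exp(\mathrm ix^1),\exp(\mathrm ix^2)\big).
\end{equation}
The It\^o--Stratonovich correction vanishes again, because $\varsigma\cdot\partial_i\varsigma=0$. The following proof uses the method of \cite{CSS99,SS02}.

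\begin{proposition}\label{lower-planar}
Let $1/2<\alpha\le1$. For the system \eqref{planar} there is $c>0$ such that, almost surely and for all large $M$, some constant pseudo-control in $[M,2M]$ gives $X_1^1\ge cM^2$, where $M$ ranges over a fixed increasing geometric sequence.
\end{proposition}

\begin{proof}
Take $u\equiv aM$ with $a\in[1,2]$. Let $M$ range over the values for which $N=M^2\|I^\alpha1\|_2^2$ is a power of two. After a deterministic time change, the states $X(a)$ solve $dX^i(a)=a\,\varsigma(X(a))\cdot dW^{(i)}$ on $[0,N]$, with Brownian motions that do not depend on $a$. They are continuous in $a$.

The two coordinates of $D=X(a')-X(a)$ are orthogonal martingales with the same quadratic variation rate
\[
(a-a')^2+aa'\,|\varsigma(X(a'))-\varsigma(X(a))|^2 .
\]
So $D$ is a time-changed planar Brownian motion. The rate is bounded, and it is at least some $c_0>0$ while $1/4\le|D|\le2$. Start a planar Brownian motion anywhere in $\{1/2<|z|<1\}$. With probability bounded below, it reaches $\{z^1\ge1\}$ before time $c_0$ without leaving $\{1/4<|z|<2\}$. Since $(D^1)^+$ is a submartingale, it follows that
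\begin{equation}\label{overtake}
\E[(D_{k+1}^1)^+\mid\F_k]\ge c\qquad\text{on }\{1/2<|D_k|<1\}.
\end{equation}

Let $R_k=\max_aX_k^1(a)$ and $E_k=\{|X_k(2)-X_k(1)|\ge2\}$. Fix an enumeration of the rationals in $[1,2]$, and let $a$ be the first one with $X_k^1(a)>R_k-2^{-k}$. On $E_k$, continuity provides a first rational $a'$ with $1/2<|X_k(a')-X_k(a)|<1$. Off $E_k$ put $a'=a$. The variable
\[
\xi_k=\max\{X_{k+1}^1(a),X_{k+1}^1(a')\}-X_k^1(a)
\]
satisfies $R_{k+1}\ge R_k+\xi_k-2^{-k}$ and $\E\xi_k^2\le C$. By \eqref{overtake}, $\E[\xi_k\mid\F_k]\ge c1_{E_k}$.

It remains to see that $E_k$ usually occurs. The martingale $Y=X^1(2)-X^1(1)$ has quadratic variation rate in $[1,C]$. For $F(y)=\sqrt{1+y^2}$, It\^o's formula gives $\E[F(Y_{k+1})-F(Y_k)\mid\F_k]\ge c1_{\{|Y_k|\le2\}}$. Therefore
\[
\sum_{k<N}\mathbb P(E_k^c)\le C\,\E F(Y_N)\le C\sqrt N .
\]
The inequalities of Markov and Chebyshev now give $\mathbb P(R_N\le cN)\le C/\sqrt N$, which is summable over powers of two.
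\end{proof}

\subsection{An example for general drivers}

Without the martingale property, a scalar state can already gain a fixed amount from each small oscillation of the driver. Consider
\begin{equation}\label{ratchet}
dX_t=dt+\gamma_t\sin X_t\,d\zeta_t,
\end{equation}
where the scalar path $\zeta$ carries its canonical lift. This mechanism is known from the counting of low-energy states in disordered chains \cite{ER78}.

\begin{proposition}\label{lower-rough}
Let $p\ge2$ and $1-1/p<\alpha\le1$, and let $\zeta$ be a fractional Brownian motion with Hurst index $\beta\in(1/p,1)$. For the system \eqref{ratchet}, almost surely, $\sup_{\|u\|_\infty\le M}X_1\ge c(M/\log M)^{1/\beta}$ for arbitrarily large $M$.
\end{proposition}

\begin{proof}
Take $\gamma_t=M\min\{2t,1\}$, so that $\|u\|_\infty\le CM$. Each half-line $[k\pi,\infty)$, $k\in\Z$, is forward invariant. This is clear for smooth drivers and follows in general by approximation. Hence $\lfloor X/\pi\rfloor$ is nondecreasing.

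Suppose that $\lfloor X/\pi\rfloor=k$ throughout $[t-w,t+w]\subset[1/2,1]$. Put $\eta=(-1)^kM\zeta$ and $U=\exp(-\eta)\tan((X-k\pi)/2)\ge0$. The chain rule gives $2\dot U=\exp(-\eta)+U^2\exp(\eta)$. Consequently
\[
2U_t\ge\int_{t-w}^t\exp(-\eta_s)\,ds,\qquad \frac2{U_t}\ge\int_t^{t+w}\exp(\eta_s)\,ds .
\]
Multiply these bounds and apply Jensen's inequality. It follows that the mean of $\eta$ over $[t,t+w]$ exceeds its mean over $[t-w,t]$ by at most $\log(4/w^2)$.

Now divide $[1/2,1]$ into $n$ triples of intervals of length $w=1/(6n)$, and set $M=w^{-\beta}\log(4/w^2)$. Call a triple a \emph{peak} if the mean of $\zeta$ over its middle interval exceeds both other means by more than $w^\beta$. By the previous paragraph, $\lfloor X/\pi\rfloor$ cannot be constant on a peak, whatever its parity. Thus $X_1$ is at least $\pi$ times the number of peaks.

By self-similarity and stationarity of the increments, each triple is a peak with the same positive probability, independent of $n$. The increments are ergodic, so there are at least $cn$ peaks with probability tending to one. Almost surely this happens for infinitely many $n$, and $n\asymp(M/\log M)^{1/\beta}$.
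\end{proof}

\section{The critical penalty exponents}\label{sec:value}

We can now compare the growth of the state with the penalty.

\begin{proof}[Proof of Theorem~\ref{main}]
Under (A) we have $v\le J(0)<\infty$ and
\[
J(u)\ge\|u\|_q^q-C-C\,G(\max\{2,\|u\|_q\}).
\]
So $v$ is finite whenever $G(M)=o(M^q)$. From \eqref{theta},
\[
\theta=\max\Big\{1+\frac1{2\alpha+1},\ 2-\frac{2\alpha q}{2+q}\Big\}.
\]
The number $q$ exceeds the second entry exactly when $q^2+2\alpha q>4$. Hence $q>\theta$ if and only if $q$ exceeds both $1+1/(2\alpha+1)$ and $\sqrt{4+\alpha^2}-\alpha$. Substituting the first of these into $q^2+2\alpha q-4$ gives $4\alpha(2\alpha^2-1)/(2\alpha+1)^2$. So the larger of the two is $q_*(\alpha)$.

Sufficiency in (i) now follows from Theorem~\ref{upper-scalar}. In (ii) and (iii) it follows from Proposition~\ref{upper-general}, where for (ii) we choose $p<q$ close to $2$.

For necessity take $f=0$ and $g(x)=-Kx^1$. If $q\le q_*(\alpha)$, then $q\le\theta$. For the system \eqref{toy}, Theorem~\ref{lower-scalar} gives $v\le M^q-KcM^\theta$ for all large $M$. Hence $v=-\infty$ almost surely, for every $K>0$ if $q<q_*(\alpha)$, and for $K>1/c$ if $q=q_*(\alpha)$. For (ii), argue in the same way with Proposition~\ref{lower-planar}, adding constant coordinates if $e>2$. For (iii), use Proposition~\ref{lower-rough} with $1/p<\beta<1/q$.
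\end{proof}

\begin{remark}\label{truncation}
In any of these degenerate examples, replace $\lambda(x,y)$ by $\lambda(x,\chi_L(y))$, where $\chi_L\in C_b^\infty$ is the identity on $[-L,L]$. The coefficients then satisfy the assumptions of \cite{CCI24}. Each admissible control is bounded, so its cost is unchanged for large $L$, and the truncated values tend to $-\infty$. Below the exponents of Theorem~\ref{main}, there is therefore no bound on the value that is uniform in the truncation level.
\end{remark}

\begin{remark}
For $q>1$, the degeneracy in {\rm(i)} and {\rm(ii)} is due entirely to anticipation. Indeed, for bounded progressively measurable $u$, the Burkholder--Davis--Gundy inequality gives
\[
\E|X_1-x|\le C(1+\E\|\gamma\|_2)\le C(1+\E\|u\|_q),
\]
so the adapted value is finite. A bounded dual penalty cannot change a pathwise value of $-\infty$. Hence the dual representation in \cite[Proposition 5.7]{CCI24} does not extend to {\rm(A)} when $1<q\le q_*(\alpha)$, nor when $e\ge2$ and $1<q\le2$.
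\end{remark}

\section{Concluding remarks and open directions}

For smooth coefficients and H\"older drivers, the exponent $\lfloor p\rfloor p$ in the non-degeneracy condition of \cite{CCI24} can be lowered to $p$, even when $\lambda$ grows linearly in the control. In that class it cannot be lowered further. For It\^o dynamics the answer is exact, endpoints included. It is $2$ in state dimension at least two and $q_*(\alpha)$ in dimension one.

Several questions remain. We have not decided the endpoint $q=p$ in Theorem~\ref{main}(iii). Our exponents describe the worst case over (A), and particular systems may need less. For instance, Lemma~\ref{diophantine} fails for periodic $\sigma$, and it would be interesting to know how the critical exponent of \eqref{toy} depends on the arithmetic of its frequencies. Finally, we have studied only the finiteness of the value. The Hamilton--Jacobi--Bellman equation under (A) is not treated here.

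\appendix

\section{Estimates for the frozen flows}\label{app:flows}

We use the following facts from \cite[Theorem 10.14, Corollary 10.15 and Theorem 10.26]{FV10}. Let $\mathbf z$ be a weakly geometric $H$-H\"older rough path on $[0,1]$. Let $V,\tilde V$ be families of vector fields with $C_b^{\lfloor p\rfloor+1}$ norms at most $w\le K$, and let $Y,\tilde Y$ solve the corresponding equations driven by $\mathbf z$. Then
\[
|Y_1-Y_0|\le Cw,\qquad
|(Y_1-Y_0)-(\tilde Y_1-\tilde Y_0)|\le C\big(w|Y_0-\tilde Y_0|+\|V-\tilde V\|_{C_b^{\lfloor p\rfloor}}\big),
\]
where $C$ depends only on $p$, $K$, the dimensions and the H\"older norm of $\mathbf z$. In addition, $Y_t-Y_s$ differs from its step-$\lfloor p\rfloor$ Euler approximation by $O(|t-s|^{(\lfloor p\rfloor+1)H})=o(|t-s|)$.

\begin{proof}[Proof of Lemma~\ref{frozen}]
Reparametrise $I$ by $[0,1]$, dilate $\bz$ by $|I|^{-H}$, and adjoin the new time variable. The H\"older norm of the resulting driver is bounded independently of $I$. The vector fields become $|I|^H\lambda(\cdot,y)$ and, in setting (B), also $|I|\lambda_0(\cdot,y)$. By (A) and $|I|\le|I|^{2H}$, their norms are at most $C(w+w^2)$. They change by at most $C(1+w)|I|^H|y-y'|$ when $y$ is replaced by $y'$. This proves \eqref{F1} and \eqref{F2}.

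For \eqref{F3}, compare the Euler approximations of $X_t$ and of $\Phi_I^{\gamma_s}(X_s)$. They differ by $b(X_s,\gamma_s)|I|$, and by multiples of iterated integrals of order at least two that involve $dt$ or $d\gamma$. These integrals are $O(|I|^{\alpha+H})=o(|I|)$. By \eqref{F2}, replacing $\gamma_s$ with $\gamma_I$ costs a further $O(|I|^{\alpha+H})$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{interpolation}]
For $\alpha=1$ take $u=\dot\psi$. For $\alpha<1$ take $u=I^{1-\alpha}\dot\psi\in L^\infty$, and extend $\psi$ by zero to negative times. Integration by parts gives
\[
u_t=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{\psi_t-\psi_{t-s}}{s^{1+\alpha}}\,ds .
\]
Now apply Minkowski's inequality and the bound $\|\psi-\psi_{\cdot-s}\|_q\le\min\{2\|\psi\|_q,\ s\|\dot\psi\|_q\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{diophantine}]
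The upper bound on $A$ is immediate. Put $\omega=(2^{1/3},2^{2/3})$ and $d_k=\operatorname{dist}(k\omega,\Z^2)$ for $k\in\Z$. If $|z-k|\le1/2$, then
\[
A(z)\ge c\big((z-k)^2+\operatorname{dist}(z\omega,\Z^2)^2\big)\ge c\big((z-k)^2+d_k^2\big).
\]
This gives the pointwise lower bounds, and shows that $\int_{1/2}^RA(z)^{-1}dz\le C\sum_{1\le k\le R+1}d_k^{-1}$.

We recall the classical proof that $d_k\ge ck^{-1/2}$ for $k\ge1$; see \cite{Per21}. Let $(m_1,m_2)$ be the lattice point nearest to $k\omega$. The nonzero algebraic integer $m_2+m_12^{1/3}+k2^{2/3}$ has modulus at most $Ck$. Its two complex conjugates equal $k2^{2/3}(1+\jmath+\jmath^2)+O(d_k)=O(d_k)$, where $\jmath$ is a primitive cube root of unity. Its norm is a nonzero integer, so $Ckd_k^2\ge1$.

The points $k\omega$ with $0\le k\le R+1$ are therefore $cR^{-1/2}$-separated in $\R^2/\Z^2$. By comparing areas, the $j$-th smallest of the numbers $d_k$, $1\le k\le R+1$, is at least $c\sqrt{j/R}$. Hence $\sum_kd_k^{-1}\le C\sqrt R\sum_{j\le R+1}j^{-1/2}\le CR$.
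\end{proof}

\begin{thebibliography}{DFG17}

\bibitem[AC20]{AC20} A.~L. Allan and S.~N. Cohen. Pathwise stochastic control with applications to robust filtering. \emph{Ann. Appl. Probab.}, 30:2274--2310, 2020.

\bibitem[All21]{All21} A.~L. Allan. Robust filtering and propagation of uncertainty in hidden Markov models. \emph{Electron. J. Probab.}, 26, 2021. arXiv:2005.04982.

\bibitem[BS67]{BS67} M.~Sh. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem[CCI24]{CCI24} T.~Cass, D.~Crisan and A.~Iannucci. Pathwise optimal control and rough fractional Hamilton--Jacobi--Bellman equations for rough-fractional dynamics. arXiv:2411.05488.

\bibitem[CLL13]{CLL13} T.~Cass, C.~Litterer and T.~Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.}, 41, 2013.

\bibitem[CSS99]{CSS99} M.~Cranston, M.~Scheutzow and D.~Steinsaltz. Linear expansion of isotropic Brownian flows. \emph{Electron. Commun. Probab.}, 4, 1999.

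\bibitem[Dav08]{Dav08} A.~M. Davie. Differential equations driven by rough paths: an approach via discrete approximation. \emph{Appl. Math. Res. Express}, 2008.

\bibitem[DFG17]{DFG17} J.~Diehl, P.~K. Friz and P.~Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.}, 75:285--315, 2017.

\bibitem[ER78]{ER78} T.~P. Eggarter and R.~Riedinger. Singular behavior of tight-binding chains with off-diagonal disorder. \emph{Phys. Rev. B}, 18, 1978.

\bibitem[FH20]{FH20} P.~K. Friz and M.~Hairer. \emph{A Course on Rough Paths}. Springer, second edition, 2020.

\bibitem[FV10]{FV10} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem[GH04]{GH04} K.~Gaw\c{e}dzki and P.~Horvai. Sticky behavior of fluid particles in the compressible Kraichnan model. \emph{J. Stat. Phys.}, 116, 2004.

\bibitem[Per21]{Per21} O.~Perron. \"Uber diophantische Approximationen. \emph{Math. Ann.}, 83, 1921.

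\bibitem[SS02]{SS02} M.~Scheutzow and D.~Steinsaltz. Chasing balls through martingale fields. \emph{Ann. Probab.}, 30, 2002.

\bibitem[SuS08]{SuS08} R.~Sun and J.~M. Swart. The Brownian net. \emph{Ann. Probab.}, 36, 2008.

\bibitem[VV23]{VV23} B.~Vet\H{o} and B.~Vir\'ag. The geometry of coalescing random walks, the Brownian web distance and KPZ universality. Preprint, 2023.

\end{thebibliography}
\end{document}
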